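# Causal Inference Conditional on a Network Formed by Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the law of doubly robust estimators of causal effects, conditional on a single social network, when the ties were formed by homophily on latent traits. For sign-symmetric traits of any dimension and networks of growing degree, we give a necessary and sufficient condition for conditional asymptotic normality: the mean square of the conditional covariances between nodes must vanish. No decay with network distance is required. For a binary trait, mean degree $d$ and correlation $\lambda$ between alters, the condition holds exactly when $\lim d\lambda^2\le 1$. Beyond that point the conditional limit is an explicit random mixture of two normal laws, and we construct a corrected estimator that is conditionally normal with smaller variance. For rare traits, normality can fail under far weaker homophily.

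## 1 Introduction

Causal inference from one social network is usually conditional on that network. Ogburn, Sofrygin, Díaz and van der Laan (2024; hereafter OSDV) make this conditioning explicit. They allow the errors of a structural equation model to be dependent up to a distance of two ties, and offer homophily as the leading source of such dependence. But homophily describes how ties form among people whose traits may be independent to begin with. Any dependence is then created by the conditioning, and its range is not ours to choose. We ask: *if the network was formed by homophily, is the estimator asymptotically normal given the network?*

Existing results do not answer this. Kojevnikov, Marmer and Song (2021) prove a conditional central limit theorem when dependence decays with distance. Their primitive condition requires dependence at distance $l$ to be $O(d^{-al})$ with $a>3$, whereas here even adjacent nodes can have covariance of order $d^{-1/2}$. Clark (2026) obtains conditional normality under latent homophily from a separate sampling assumption on dyads. Leung (2019, Remark 4.3) notes that conditioning on an endogenous network can correlate disconnected nodes. The limit theorems of Li and Wager (2022) and Li and Lunde (2026) average over the network. Work on community detection determines when traits can be recovered (Massoulié 2014; Deshpande, Abbe and Montanari 2017; Mossel, Neeman and Sly 2018), but recovery up to $o(n)$ errors says little about fluctuations of order $\sqrt n$. Bickel et al. (2013) reach that scale in a regime where the traits can be recovered exactly.

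We prove a new central limit theorem for the conditional law of the traits. It yields a necessary and sufficient condition for conditional normality (Theorem 1) and, for a binary trait, the exact limit below, at and above the threshold (Theorem 2). The proofs are in the Appendix, where we also credit the methods we borrow.

## 2 Background and setting

### 2.1 Motivating example

Suppose that each resident of a town has an unrecorded disposition $U_i=\pm1$, determined by a fair coin, that affects how much they exercise. Residents $i$ and $j$ become friends with probability $p(1+\lambda U_iU_j)$, where $p=d/n$ and $\lambda>0$. We call this the *binary model*. An investigator records the friendships, randomizes a gym voucher, and estimates mean exercise under a new allocation of vouchers.

Given $U_1$ and $U_2$, nodes 1 and 2 are more than two ties apart with probability
$$\{1-p(1+\lambda U_1U_2)\}\{1-p^2(1+\lambda^2U_1U_2)\}^{n-2}.$$
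This is smaller when $U_1=U_2$. Distant nodes are therefore dependent given the network, and assumption (A2b) of OSDV fails.

### 2.2 Networks and causal estimands

Let $\mathbf A$ be the symmetric adjacency matrix, with $A_{ii}=0$. Node $i$ has covariates $C_i$, a discrete treatment $X_i$, an outcome $Y_i$ and a latent trait $U_i$. We condition on the covariates throughout and treat them as constants.

**(A1)** The $U_i$ are independent, lie in the unit ball of $\mathbb R^r$, and satisfy $U_i\overset d=-U_i$. Given $\mathbf U$, ties are independent, with
$$P(A_{ij}=1\mid\mathbf U)=p_{ij}\,(1+\lambda\,U_i^\top\Lambda U_j).$$
Here $0\le p_{ij}=p_{ji}\le1/2$, $p_{ii}=0$, $0\le\lambda\le1$, and $\Lambda$ is symmetric with operator norm at most 1.

Every quantity, including $r$, may change with $n$. The baseline matrix $\mathbf p=(p_{ij})$ can encode unequal degrees and homophily on covariates. Negative eigenvalues of $\Lambda$ give heterophily.

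An intervention draws treatments $X_i^*$ independently from user-specified laws $g^*(\cdot\mid C_i)$, which may be degenerate. The estimand is $\psi_n=E[\bar Y_n^*\mid\mathbf A]$, the expected average potential outcome. Contrasts between two interventions are treated in the same way.

### 2.3 Inferential and asymptotic framework

We call a sequence $Z_n$ *conditionally normal* if $\sup_x|P(Z_n\le x\mid\mathbf A)-\Phi(x)|\to0$ in probability. We measure the total strength of homophily by $s_n=\lambda^2\|\mathbf p\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. When $p_{ij}=d/n$, we have $s_n\sim d\lambda^2$.

**(A2)** $\delta_n:=\lambda(1+s_n)^2\to0$.

The main case has growing degree and $s_n$ of constant order. Each tie then says little about the traits, but all the ties together may say a great deal.

### 2.4 Review of trait recovery in the binary model

Let $Z\sim N(0,1)$, and let $q(s)$ be the largest solution in $[0,1]$ of
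$$q=E\tanh^2(sq+\sqrt{sq}\,Z).$$
Then $q(s)=0$ for $s\le1$ and $0<q(s)<1$ for $s>1$. The point $s=1$ is called the Kesten–Stigum threshold.

For scalar traits write $\Gamma_{ij}=E[U_iU_j\mid\mathbf A]$. Deshpande, Abbe and Montanari (2017; Theorem 1.4 of the arXiv version) prove that, in the binary model with $d\to\infty$, $d=o(n)$ and $d\lambda^2\to s\in(0,\infty)$,
$$E\,\Gamma_{12}^2\to q(s)^2.\tag{1}$$

## 3 Methods

### 3.1 Structural equation model

As in OSDV, let $V_i$ and $W_i$ be summaries of the treatments and of the covariates of $i$ and its alters. We take $X_i$ to be a coordinate of $V_i$ and $C_i$ to be a coordinate of $W_i$. The data are generated by
$$X_i=f_X(C_i,\varepsilon_{X_i}),\qquad Y_i=f_Y(V_i,W_i,U_i,\varepsilon_{Y_i}).$$
All the $\varepsilon$'s are independent of one another and of $(\mathbf U,\mathbf A)$, and the $\varepsilon_{Y_i}$ are identically distributed.

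**(A3)** $E f_Y(v,w,u,\varepsilon_Y)=m(v,w)+b(x,c,u)$, where $(x,c)$ are the node's own coordinates in $(v,w)$ and $b$ is odd in $u$.

Thus the trait may shift the outcome and modify the effect of a node's own treatment.

### 3.2 Identification and estimation

Given $\mathbf A$, the vectors $\mathbf U$ and $-\mathbf U$ have the same law. Homophily therefore causes no confounding in this model, and
$$\psi_n=\frac1n\sum_iE[m(V_i^*,W_i)\mid\mathbf A].$$

Let $h_i$ and $h_i^*$ be the laws of $V_i$ and $V_i^*$ given $\mathbf A$. Define
$$H_i=\frac{h_i^*(V_i)}{h_i(V_i)},\qquad D_i=H_i\{Y_i-m(V_i,W_i)\},\qquad \sigma_n^2=\operatorname{Var}\Big(n^{-1/2}\sum_iD_i\Big).$$
When $W_i$ determines $h_i$ and $h_i^*$, the $H_i$ equal the pooled weights of OSDV, and $D_i$ is their conditional influence function.

**(A4)** For a constant $B$, $|f_Y|\le B$ and $h_i^*\le Bh_i$. Also $\liminf\sigma_n>0$.

**(A5)** Either $\Delta:=\log n+\max_i\sum_jp_{ij}=o(n^{1/8})$, or there is no interference, meaning $V_i=X_i$ and $W_i=C_i$.

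**(A6)** The estimator satisfies $\hat\psi_n-\psi_n=n^{-1}\sum_iD_i+o_P(\sigma_n/\sqrt n)$.

For example, suppose treatments are fair coins and $V_i$ records $X_i$ and whether most alters are treated. Then $H_i\le8$ at every degree.

Assumption (A6) is the usual first order expansion. Under the first alternative in (A5), it holds for
$$\hat\psi_n=\frac1n\sum_i\Big[\sum_v\hat m(v,W_i)h_i^*(v)+H_i\{Y_i-\hat m(V_i,W_i)\}\Big]$$
if $m$ is linear in finitely many bounded features whose coefficients are estimated with error $o_P(1/\Delta)$. Indeed, the remainder is that error times a centered average of order $\Delta/\sqrt n$.

The trait enters through the bounded odd functions $\tau_i(u)=\sum_xg^*(x\mid C_i)\,b(x,C_i,u)$, because
$$E[D_i\mid\mathbf A,\mathbf U]=\tau_i(U_i).$$

### 3.3 Asymptotic normality

Let $Z_n=\sqrt n(\hat\psi_n-\psi_n)/\sigma_n$ and
$$\rho_n^2=\frac1{n^2\sigma_n^4}\sum_{i,j}E\Big[\operatorname{Cov}\{\tau_i(U_i),\tau_j(U_j)\mid\mathbf A\}^2\Big].$$

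**Theorem 1.** *Under (A1)–(A6), $Z_n\to N(0,1)$ in distribution unconditionally, and the following are equivalent:*

*(a) $\rho_n\to0$;*

*(b) $Z_n$ is conditionally normal;*

*(c) $(Z_n-a_n)/b_n$ is conditionally normal for some functions $a_n$ and $b_n>0$ of $\mathbf A$;*

*(d) $P(|Z_n|\le z\mid\mathbf A)\to2\Phi(z)-1$ in probability for some $z>0$.*

When $\sigma_n$ is bounded, (a) says that the trait effects of two randomly chosen nodes are asymptotically uncorrelated given the network. The convergence may be arbitrarily slow, and nothing is required of higher order dependence. When (a) fails, no centering or scaling based on the network restores normality.

The proof compares data sets drawn independently given the same network. Their estimation errors are asymptotically jointly normal, with correlations determined by the agreement between their traits. This would follow from symmetry if each tie carried a random sign that reversed its meaning. The main step shows that removing those signs has a negligible effect, even at the $\sqrt n$ scale.

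### 3.4 Inference

By Theorem 1, the interval $\hat\psi_n\pm1.96\,\sigma_n/\sqrt n$ has the right coverage on average over networks. The next result gives its coverage on the network at hand. In both results $\sigma_n$ may be replaced by any ratio-consistent estimate.

**Theorem 2.** *Consider the binary model with $d\to\infty$, $d=o(n)$ and $d\lambda^2\to s\in(0,\infty)$. Assume (A3)–(A6) and $\tau_i(u)=\tau u$ for a fixed $\tau\ne0$. Then $\sigma_n$ is bounded. Pass to a subsequence along which $\tau^2/\sigma_n^2\to\kappa\in(0,1]$, and write $q=q(s)$.*

*(i) The law of $Z_n$ given $\mathbf A$ converges in distribution, as a random probability measure, to*
$$\tfrac12N\big(\sqrt{\kappa q}\,Z,\;1-\kappa q\big)+\tfrac12N\big(-\sqrt{\kappa q}\,Z,\;1-\kappa q\big),\qquad Z\sim N(0,1).$$
*In particular, $Z_n$ is conditionally normal if and only if $s\le1$.*

*(ii) Let $s>1$, let $\hat D_j$ satisfy $n^{-1}\sum_j|\hat D_j-D_j|\to0$ in probability, and set*
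$$\tilde\psi_n=\hat\psi_n-\frac1{qn^2}\sum_{i,j}\Gamma_{ij}\hat D_j.$$
*Then $\sqrt n(\tilde\psi_n-\psi_n)/\sqrt{\sigma_n^2-q\tau^2}$ is conditionally normal.*

Above the threshold, the network reveals the size of one component of the estimation error but not its sign. The conditional coverage of the 95% interval converges in distribution to
$$\Phi\Big(\frac{1.96-\sqrt{\kappa q}\,Z}{\sqrt{1-\kappa q}}\Big)-\Phi\Big(\frac{-1.96-\sqrt{\kappa q}\,Z}{\sqrt{1-\kappa q}}\Big).$$
If $\kappa q=1/2$, this is below 90% for about 14% of networks and below 80% for about 5%.

The correction in (ii) reads the missing sign from the residuals and removes that component. It does not need $\tau$, but it does need the tie model. We make no claim that $\Gamma$ can be computed quickly.

Without interference, Theorem 2 also settles strong homophily. Independently replacing entries of $\mathbf A$ by fresh Bernoulli$(p)$ variables lowers $\lambda$ to any smaller value, and conditional normality passes to the degraded network. Together with Proposition 3 below, this shows that for $d\to\infty$, $d=o(n)$ and any $\lambda\in[0,1]$, conditional normality holds if and only if $\limsup d\lambda^2\le1$.

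## 4 Extensions

### 4.1 Unequal degrees and hubs

Condition (a) can be verified without knowing the law or the dimension of the traits. Let $\tilde{\mathbf p}$ have entries $p_{ij}/(1-p_{ij})$.

**Proposition 3.** *Under (A1)–(A6), if $\limsup\lambda^2\|\tilde{\mathbf p}\|_{op}<1$, then $\rho_n^2=O(1/n)$ and $Z_n$ is conditionally normal.*

By Theorem 2, the constant 1 cannot be increased. If $p_{ij}=d_id_j/\sum_ld_l$ tends to zero uniformly, the condition holds when $\limsup\lambda^2\sum d_i^2/\sum d_i<1$. Without interference, it permits hubs whose degree is a small multiple of $\sqrt n/\lambda^2$, well beyond $\sqrt n$.

### 4.2 Rare traits

The threshold is not determined by the degree and the correlation between alters. Let $U_i$ equal $1$ and $-1$ with probability $\alpha/2$ each, and $0$ otherwise. With $\Lambda=1$, the traits of two alters have correlation $\lambda\alpha$. Let $\mathrm{Ent}(\alpha)$ be the entropy of $U_i$ in nats.

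**Proposition 4.** *Let $p_{ij}=d/n$, with $d\to\infty$ and $d=o(n)$. Assume (A3)–(A6) and $\tau_i(u)=\tau u$ for a fixed $\tau\neq0$. If $d(\lambda\alpha)^2$ has a finite limit greater than $4\,\mathrm{Ent}(\alpha)$, then all four statements of Theorem 1 fail.*

For a binary trait, failure requires degree times squared correlation to exceed 1. For $\alpha=0.01$, a value of $0.26$ suffices, and the sufficient value tends to zero with $\alpha$. The same gap is known for recovery in sparse principal component analysis (Banks et al. 2018).

## 5 Conclusion

In the models studied here, conditional inference is valid exactly when the network fails to reveal which nodes have similar trait effects. Our proof relies on sign symmetry and on each tie being weakly informative. It does not cover asymmetric traits, strong homophily at bounded degree, or interventions that rewire the network. The exponent $1/8$ in (A5) serves only to control the noise from treatment assignment, and we have not optimized it.

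---

# Appendix

# Part I. Proof of Theorem 1

## 6 Overview of the proof

Let
$$S=n^{-1/2}\sum_iD_i,\qquad T=E[S\mid\mathbf A,\mathbf U]=n^{-1/2}\sum_i\tau_i(U_i),\qquad\kappa_n=\operatorname{Var}(T)/\sigma_n^2.$$
By (A6) we may replace $Z_n$ by $S/\sigma_n$.

Superscripts $a=0,1,2,\dots$ denote *copies* of the traits and errors that are i.i.d. given $\mathbf A$. Copy 0 is the actual data. Put
$$R_{ab}=n^{-1}\sum_i\tau_i(U_i^a)\tau_i(U_i^b).$$
Since $E[\tau_i(U_i)\mid\mathbf A]=0$, we have $ER_{12}^2=\sigma_n^4\rho_n^2$. Since the traits are unconditionally independent, $R_{aa}=\operatorname{Var}(T)+O_P(n^{-1/2})$.

A function $F(\mathbf U^1,\dots,\mathbf U^k)$ is *odd at $i$* if it changes sign when $U_i^1,\dots,U_i^k$ are all negated. It is *even at $i$* if it is unchanged. Lemma 1 shows that odd functions have small means. Lemma 2 deduces joint normality of the $T^a$, and Lemma 3 treats $S-T$.

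The sign symmetry in Lemma 1 is the gauge transformation of Nishimori (2001), and the expansion in copies follows the cavity method (Talagrand 2011). The use of two copies to establish a conditional limit goes back to Hoeffding (1952). The resulting limits parallel those for random projections (Diaconis and Freedman 1984; Dümbgen and Del Conte-Zerial 2013; Wee and Tatikonda 2023). Here the direction of projection is fixed, and Lemma 1 takes the place of its randomness.

## 7 Central limit theorem for the trait terms

Let $\|p_i\|$ be the Euclidean norm of row $i$ of $\mathbf p$.

**Lemma 1 (Odd functions have small means).** *Suppose $\delta_n\le(128\cdot216^3)^{-1}$. If a bounded function $F$ of $k$ copies is odd at $i$, then*
$$|EF|\le c_k(1+s_n)\,\lambda^3\,\|p_i\|\,\sup|F|,$$
*where $c_k$ depends only on $k$.*

*Proof.* **Step 1: signed ties.** For a pair $e=ij$ put $y_e=\lambda U_i^\top\Lambda U_j$. Let $\gamma_e$ equal $1$ with probability $p_e$ and $-p_e/(1-p_e)$ otherwise. Then $|\gamma_e|\le1$, and its moments $\mu_{e,l}=E\gamma_e^l$ satisfy $\mu_{e,1}=0$ and $|\mu_{e,l}|\le2p_e$ for $l\ge2$.

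For $\theta_e\in[-1,1]$, let $\nu_e$ be the law of $\gamma_e$ multiplied by an independent sign of mean $\theta_e$. Its even moments are $\mu_{e,l}$ and its odd moments are $\theta_e\mu_{e,l}$.

Given $\mathbf U$, draw independent variables $G_e$ with laws $(1+\gamma y_e)\,\nu_e(d\gamma)$. Let $E_\theta$ denote expectation when the copies are i.i.d. from the law of $\mathbf U$ given $\mathbf G$. It is affine in each $\theta_e$. When $\theta\equiv1$, $\mathbf G$ is a recoding of $\mathbf A$, so $E_\theta=E$.

If $\theta_{ij}=0$ for every $j$, negating $U_i$ together with all $G_{ij}$ preserves the law of $(\mathbf U,\mathbf G)$. In that case $E_\theta F=0$ whenever $F$ is odd at $i$.

**Step 2: one pair.** Let $\langle\cdot\rangle$ average over copies drawn given all of $\mathbf G$ except $G_e$. Let $E^e$ be the corresponding unconditional expectation, which does not depend on $\theta_e$. By Bayes' rule, for any bounded $F$ of $k$ copies,
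$$E_\theta F=\int E\,\frac{\big\langle F\prod_{a=1}^k(1+\gamma y_e^a)\big\rangle}{(1+\gamma\langle y_e\rangle)^{k-1}}\,\nu_e(d\gamma)
=\sum_{l\ge0}\Big(\int\gamma^l\,d\nu_e\Big)E^e[F\,\Pi_{k,l}^e],\tag{2}$$
where
$$\Pi^e_{k,l}=\sum_{j=0}^l\binom{1-k}{j}\sum_{\substack{I\subseteq\{1,\dots,k\}\\|I|=l-j}}\ \prod_{a\in I}y_e^a\prod_{a=k+1}^{k+j}y_e^a .$$
Each monomial involves $l$ distinct copies. The absolute values of the coefficients sum to the coefficient of $z^l$ in $(1+z)^k(1-z)^{1-k}$. Evaluating at $z=1/2$ bounds this by $3^k2^l$. Hence $|\Pi^e_{k,l}|\le3^k(2\lambda)^l$.

Since $\lambda\le1/4$, the first expression in (2) gives $E^e|F|\le2^kE_\theta|F|$. The term $l=1$ in the series vanishes. Therefore
$$|E_\theta F-E^eF|\le2p_e3^k\sum_{l\ge2}(2\lambda)^l\,E^e|F|\le16\cdot6^k\,p_e\lambda^2\,E_\theta|F|.\tag{3}$$

**Step 3: one node.** For scalar or tensor valued $F$, put $\|F\|_*=\sup_\theta(E_\theta|F|^2)^{1/2}$. For odd $l$ define
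$$N_l=\max\Big\{1,\ \sup_{\|\omega\|_2\le1}\Big\|\sum_j\omega_j\,U_j^1\otimes\dots\otimes U_j^l\Big\|_*\Big\},\qquad \mathcal N=\sum_{l=3,5,\dots}(12\lambda)^lN_l .$$
Since $N_l\le\sqrt n$, the sum $\mathcal N$ is finite.

Let $F$ be odd at $i$. Obtain $\theta^t$ from $\theta$ by multiplying every $\theta_{ij}$, $j\ne i$, by $t\in[0,1]$. By (2),
$$\frac d{dt}E_{\theta^t}F=\sum_{l=3,5,\dots}\ \sum_j\theta_{ij}\,\mu_{ij,l}\,E^{ij}[F\,\Pi_{k,l}^{ij}].$$

We replace each $E^{ij}$ by $E_{\theta^t}$, applying (3) to $F\Pi^{ij}_{k,l}$, which is a function of $k+l$ copies. As $\lambda^2\|p_i\|\le s_n$, the total error is at most
$$32\cdot18^k\,s_n\|p_i\|\,\|F\|_*\sum_{l=3,5,\dots}(12\lambda)^l.$$

The sum over $j$ can now be taken inside the expectation. For a monomial involving a set $I$ of $l$ copies,
$$\sum_j\theta_{ij}\mu_{ij,l}\prod_{a\in I}y_{ij}^a=\lambda^l\Big(\bigotimes_{a\in I}\Lambda U_i^a\Big)\cdot\Big(\sum_j\theta_{ij}\mu_{ij,l}\bigotimes_{a\in I}U_j^a\Big).$$
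The $\|\cdot\|_*$ norm of this expression is at most $2\lambda^l\|p_i\|N_l$. Apply Cauchy–Schwarz, sum over monomials and over $l$, and integrate from $t=0$, where the mean is zero by Step 1. For every $\theta$ we obtain
$$|E_\theta F|\le32\cdot18^k(1+s_n)\,\|p_i\|\,\|F\|_*\,\mathcal N.\tag{4}$$

**Step 4: closing the bound.** Let $k$ be odd, $f_j=U_j^1\otimes\dots\otimes U_j^k$ and $\|\omega\|_2\le1$. The function $F_i=f_i\cdot\sum_{j\ne i}\omega_jf_j$ is odd at $i$, and $\|F_i\|_*\le N_k$. By (4),
$$E_\theta\Big|\sum_j\omega_jf_j\Big|^2\le1+\sum_i|\omega_i|\,|E_\theta F_i|\le1+32\cdot18^k(1+s_n)\|\mathbf p\|_F\,\mathcal N N_k .$$
Taking suprema and dividing by $N_k\ge1$ gives
$$N_k\le1+32\cdot18^k(1+s_n)\|\mathbf p\|_F\,\mathcal N.$$
Multiply by $(12\lambda)^k$ and sum over odd $k\ge3$. Since $216\lambda\le1/2$,
$$\mathcal N\le2(12\lambda)^3+64\cdot216^3\,\lambda s_n(1+s_n)\,\mathcal N\le2(12\lambda)^3+\tfrac12\mathcal N.$$
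Thus $\mathcal N\le4(12\lambda)^3$, and (4) proves the lemma. ∎

**Lemma 2 (Joint normality of copies).** *Fix $k$, and let $R=(R_{ab})_{a,b=1}^k$. Let $\Psi$ be a function of $k$ copies that is even at every node, with $|\Psi|\le1$. Uniformly over $t$ in bounded subsets of $\mathbb R^k$,*
$$E\big[\Psi\,e^{\mathrm i\sum_at_aT^a}\big]=E\big[\Psi\,e^{-t^\top Rt/2}\big]+O(\delta_n+n^{-1/2}).$$

*Proof.* Put $\xi_j=n^{-1/2}\sum_at_a\tau_j(U_j^a)$, $\Xi=\sum_j\xi_j$ and $v=\sum_j\xi_j^2=t^\top Rt$. The two expectations are $f(1)$ and $f(0)$, where
$$f(z)=E\big[\Psi\, e^{\mathrm iz\Xi-(1-z^2)v/2}\big].$$
Since $(\mathrm i\xi_j+z\xi_j^2)e^{\mathrm iz\xi_j}=\mathrm i\xi_j+O(|\xi_j|^3)$,
$$f'(z)=\mathrm i\sum_jE\big[\xi_j\,\Psi\,e^{\mathrm iz(\Xi-\xi_j)-(1-z^2)v/2}\big]+O(n^{-1/2}).$$
The $j$th integrand is odd at $j$ and is $O(n^{-1/2})$. By Lemma 1 and the bound $n^{-1/2}\sum_j\|p_j\|\le\|\mathbf p\|_F$, the sum is $O(\delta_n)$. ∎

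## 8 The remaining terms

From here on we generate ties as $A_{ij}=1\{\zeta_{ij}\le p_{ij}(1+y_{ij})\}$, with independent uniform variables $\zeta_{ij}$. By Chernoff's bound, the maximum degree is $O(\Delta)$ outside an event of probability $O(n^{-10})$.

Let $c_{ij}=\operatorname{Cov}(D_i,D_j\mid\mathbf A,\mathbf U)$. This is a bounded function of $U_i$, $U_j$ and rows $i$ and $j$ of $\mathbf A$. It vanishes when $i$ and $j$ are more than two ties apart.

**Lemma 3 (Treatment and outcome noise).** *For each $t$,*
$$E\big[e^{\mathrm it(S-T)/\sigma_n}\mid\mathbf A,\mathbf U\big]=e^{-(1-\kappa_n)t^2/2}+o_P(1).$$

*Proof.* The conditional variance of $S-T$ is $v=n^{-1}\sum_{i,j}c_{ij}$, and $Ev=(1-\kappa_n)\sigma_n^2$.

Resampling the block $(U_i,(\zeta_{ij})_{j<i})$ changes one trait and $O(\Delta)$ rows of $\mathbf A$, outside the exceptional event above. It therefore changes $O(\Delta^3)$ of the $c_{ij}$. The Efron–Stein inequality gives $\operatorname{Var}(v)=O(\Delta^6/n)\to0$.

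We use Theorem 3.6 of Ross (2011) in the following form. Consider $n$ uniformly bounded centered variables whose dependency graph has closed neighborhoods of size at most $M$, and whose sum has variance $\Sigma^2$. Then the standardized sum is within Wasserstein distance
$$O\big(M^2n/\Sigma^3+M^{3/2}\sqrt n/\Sigma^2\big)$$
of $N(0,1)$.

Given $(\mathbf A,\mathbf U)$, this applies with $M=O(\Delta^2)$ and $\Sigma^2=nv$. On $\{v\ge\epsilon\}$ the bound tends to zero by (A5). On $\{v<\epsilon\}$, the conditional characteristic function and $e^{-vt^2/2\sigma_n^2}$ are both $1+O(\epsilon)$. Letting $\epsilon\to0$ proves the claim.

Without interference, the same argument applies with $M=1$, and $v$ is an average of independent terms. ∎

The variables $S^a-T^a$ are independent given $\mathbf A$ and the copies of the traits. For $\Psi$ as in Lemma 2, Lemmas 2 and 3 therefore give
$$E\Big[\Psi\,e^{\mathrm i\sum_a\{t_aT^a+t_a'(S^a-T^a)\}/\sigma_n}\Big]=E\Big[\Psi\,e^{-t^\top Rt/2\sigma_n^2}\Big]\,e^{-(1-\kappa_n)|t'|^2/2}+o(1).\tag{5}$$

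*Proof of Theorem 1.* Take any subsequence along which the bounded variables $R_{12}/\sigma_n^2$ converge in law, to $\varrho$ say. Then $\rho_n^2\to E\varrho^2$. By (5) with $t'=t$, the pair $(S^1,S^2)/\sigma_n$ converges to a pair that, given $\varrho$, is standard bivariate normal with correlation $\varrho$. This proves unconditional normality. We also note that
$$\operatorname{Var}\,E[f(S/\sigma_n)\mid\mathbf A]=\operatorname{Cov}\{f(S^1/\sigma_n),f(S^2/\sigma_n)\}.\tag{6}$$

*(a) implies (b).* Here $\varrho=0$, so (6) tends to zero for $f=1_{(-\infty,x]}$. The conditional distribution function converges in probability at each $x$, and hence uniformly.

*(b) implies (c) and (d).* This is immediate.

*(d) implies (a).* Take $f=1_{[-z,z]}$, and let $\beta_l$ be its coefficients in the orthonormal Hermite basis. The odd coefficients vanish, and $\beta_2^2=2z^2\Phi'(z)^2>0$. By Mehler's formula, (6) tends to $\sum_{l\ge1}\beta_{2l}^2E\varrho^{2l}\ge\beta_2^2E\varrho^2$. Under (d) the limit is zero, so $E\varrho^2=0$ along every such subsequence.

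*(c) implies (b).* The pair $(a_n,b_n)$ is tight because $Z_n$ is. Hence
$$E[e^{\mathrm itZ_n}\mid\mathbf A]=e^{\mathrm ita_n-t^2b_n^2/2}+o_P(1).$$
The law of $T$ given $\mathbf A$ is symmetric, so by Lemma 3 the left side is real up to $o_P(1)$. Any subsequential limit $(a,b)$ thus has $\sin(ta)=0$ almost surely for every $t$, which forces $a=0$. Unconditional normality then gives $Ee^{-t^2b^2/2}=e^{-t^2/2}$ for all $t$. Uniqueness of Laplace transforms gives $b=1$. ∎

# Part II. Proof of Theorem 2

## 9 Rate of convergence

**Lemma 4 (Bounded variance).** *Assume (A1) and (A3)–(A5), with $p_{ij}=d/n$ and $d\lambda^2=O(1)$. Then $\sigma_n=O(1)$.*

*Proof.* This is clear without interference. Otherwise it suffices to show that $\sum_{i\ne j}|Ec_{ij}|=O(n)$.

For $i\neq j$, $c_{ij}$ is the conditional covariance of $\phi_i=H_ib(X_i,C_i,U_i)$ and $\phi_j$. It is therefore odd in $U_i$, and $E_0c_{ij}=0$, where $E_0$ refers to the model with $\lambda=0$.

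Put $G_{ij}=(A_{ij}-p)/(1-p)$. Given $U_i$ and $U_j$, rows $i$ and $j$ have density
$$\ell=(1+G_{ij}y_{ij})\prod_{l\ne i,j}\big(1+G_{il}G_{jl}\,E[y_{il}y_{jl}\mid U_i,U_j]\big)$$
with respect to that model. Hence $Ec_{ij}=E_0[c_{ij}(\ell-1)]$.

Let $J=A_{ij}+\sum_lA_{il}A_{jl}$. If $J=0$, then $c_{ij}=0$. Under either model, $P(J=1)=O(\Delta^2/n)$ and $P(J\ge2)=O(\Delta^4/n^2)$. When $J=1$ and both degrees are $O(\Delta)$, we have $|\ell-1|=O(\lambda A_{ij}+\lambda^2+\Delta^2/n)$. Thus
$$|Ec_{ij}|\lesssim\Delta^4/n^2+E_0\big[(\lambda A_{ij}+\lambda^2)\,|c_{ij}|\,1\{J=1\}\big].$$

Expand $\phi_i$ in its Hoeffding decomposition with respect to the independent treatments, given $(\mathbf A,\mathbf U)$. For $l\ne i$, let $a_{il}^2$ be the total variance of the components indexed by $\{l\}$ and $\{i,l\}$. Then $\sum_la_{il}^2=O(1)$.

If $J=1$ through a tie, then $|c_{ij}|\lesssim a_{ij}+a_{ji}$. If $J=1$ through a common alter $l$, then $|c_{ij}|\le a_{il}^2+a_{jl}^2$. Under $E_0$, $a_{il}$ is independent of $A_{jl}$ for $j\ne i$. Summing, and using Cauchy–Schwarz for the ties,
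$$\sum_{i\ne j}|Ec_{ij}|\lesssim\Delta^4+n\lambda\sqrt d+n\lambda^2d=O(n).\qquad∎$$

## 10 Agreement between copies

Let $Q_{ab}=n^{-1}\sum_iU_i^aU_i^b$. Equation (1) gives $EQ_{01}^2\to q^2$, but we need the limiting law. Concentration of this kind is well understood for Gaussian observations (see Lelarge and Miolane 2019). We give a proof for the network model, using the Taylor formula
$$\mathrm{KL}\{\mathrm{Bern}(x)\,\|\,\mathrm{Bern}(y)\}=\frac{(x-y)^2}{2z(1-z)}\quad\text{for some $z$ between $x$ and $y$}.\tag{7}$$

**Lemma 5 (Limiting agreement).** *In the setting of Theorem 2, $(Q_{ab})_{a\ne b}$ converges in finite-dimensional distributions to $(q\,\varsigma_a\varsigma_b)_{a\ne b}$, where the $\varsigma_a$ are independent fair signs.*

*Proof.* Fix $k$, and set $M=k^{-1}\sum_{a=1}^k\mathbf U^a(\mathbf U^a)^\top$ and
$$L=n^{-2}\|\mathbf U\mathbf U^\top-M\|_F^2=1-\frac2k\sum_{a=1}^kQ_{0a}^2+\frac1{k^2}\sum_{a,b=1}^kQ_{ab}^2 .$$
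We first show that $P(L\le\ell)\to0$ for every $\ell<1-q^2$. Suppose instead that $P(L\le\ell)\ge2\beta>0$ along a subsequence.

**Step 1: a little side information would achieve loss $\ell$.** Let
$$\Theta=\log E[e^{-n(L-\ell)_+}\mid\mathbf A,\mathbf U].$$
Then $P(\Theta\ge\log\beta)\ge\beta$.

Switching one tie changes every conditional probability of $\mathbf U$ by a factor $e^{O(\lambda)}$, so it changes $\Theta$ by $O(\lambda)$. Switching $U_i$ with $\mathbf A$ fixed changes $\Theta$ by at most 8. Resampling $\zeta_{ij}$ switches a tie with probability $O(p)$. Resampling $U_i$ switches at most a Binomial$(n,2p\lambda)$ number of ties. The Efron–Stein inequality gives
$$\operatorname{Var}\Theta\lesssim n^2p\lambda^2+n\{1+\lambda^2(d\lambda+d^2\lambda^2)\}=O(n).$$
By Chebyshev's inequality, $-E\Theta=O(\sqrt n)$.

Given $(\mathbf A,\mathbf U)$, now draw the $k$ copies from their usual law tilted by $e^{-n(L-\ell)_+-\Theta}$. Call the resulting matrix and loss $\tilde M$ and $\tilde L$. The expected divergence from the untilted law is $-E\Theta-nE(\tilde L-\ell)_+\ge0$. The untilted law depends only on $\mathbf A$, so this quantity bounds the conditional mutual information. Therefore
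$$E\tilde L\le\ell+o(1),\qquad I(\tilde M;\mathbf U\mid\mathbf A)=O(\sqrt n).\tag{8}$$

**Step 2: such information would predict further ties too well.** As the largest fixed point of a continuous family of maps, $q(\cdot)$ is upper semicontinuous. Choose $\epsilon>0$ such that $q_+=q((1+\epsilon)s)$ satisfies $1-q_+^2>\ell$.

For a pair $e=ij$, write $U_e=U_iU_j$ and
$$A_e^+=1\{\zeta_e\le(1+\epsilon)p(1+\lambda U_e)\}.$$
Then $\mathbf A$ is an independent thinning of $\mathbf A^+$, so it adds no information about $\mathbf U$ to $\mathbf A^+$. Also, $\tilde M$ is independent of $\mathbf A^+$ given $(\mathbf A,\mathbf U)$.

Order the pairs. Let $\mathcal F_e$ be generated by $\mathbf A$ and the entries of $\mathbf A^+$ before $e$. Put $u_e=E[U_e\mid\mathcal F_e]$ and $\tilde u_e=E[U_e\mid\mathcal F_e,\tilde M]$. By (1) applied to $\mathbf A^+$, and by (8),
$$\sum_eE(\tilde u_e-u_e)^2=\sum_e\{E(U_e-u_e)^2-E(U_e-\tilde u_e)^2\}\ge\frac{n^2}2\{1-q_+^2-\ell-o(1)\}.$$
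Pairs with $A_e=1$ contribute only $O(nd)=o(n^2)$ to the left side.

On $\{A_e=0\}$, given $(\mathbf U,\mathcal F_e,\tilde M)$, the variable $A_e^+$ is Bernoulli with mean
$$\frac{\epsilon p(1+\lambda U_e)}{1-p(1+\lambda U_e)}.$$
For large $n$, the two possible means are at most $4\epsilon p$ and differ by at least $2\epsilon p\lambda$. Data processing, the chain rule and (7) give
$$I(\tilde M;\mathbf U\mid\mathbf A)\ge I(\tilde M;\mathbf A^+\mid\mathbf A)\ge\frac{\epsilon p\lambda^2}8\sum_eE[(1-A_e)(\tilde u_e-u_e)^2]\gtrsim n.$$
This contradicts (8).

**Step 3: the limit.** Any subsequential limit of $(Q_{ab})$ is a positive semidefinite array with unit diagonal, whose law is invariant under finite permutations of the indices. The Dovbysh–Sudakov theorem (Panchenko 2010) represents the off-diagonal entries of such an array as $\chi_a\cdot\chi_b$, where the $\chi_a$ are i.i.d. from a random probability measure on the unit ball of a separable Hilbert space.

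By Steps 1 and 2 and exchangeability, the limit almost surely has $L\ge1-q^2$ for every choice of finitely many nonzero indices. Almost surely, every neighborhood of $\chi_0$ contains infinitely many $\chi_a$. Choosing many such indices makes $L$ arbitrarily close to $1-|\chi_0|^4$. Hence $|\chi_0|^2\le q$, and likewise for every $\chi_a$.

But $E(\chi_0\cdot\chi_a)^2=q^2$ for $a\neq0$, by (1). Equality in Cauchy–Schwarz forces $|\chi_0|^2=q$ and $\chi_a=\pm\chi_0$. Finally, negating any one copy preserves the law of the array, so the signs may be taken independent and fair. ∎

*Proof of Theorem 2.* Lemma 4 bounds $\sigma_n$. Here $R=\tau^2Q$, and $Q$ is even at every node. By (5) and Lemma 5, jointly in finite-dimensional distributions,
$$Q_{ab}\to q\varsigma_a\varsigma_b,\qquad \frac{T^a}{\sigma_n}\to\varsigma_a\sqrt{\kappa q}\,Z+\sqrt{\kappa(1-q)}\,Z_a',\qquad\frac{S^a-T^a}{\sigma_n}\to\sqrt{1-\kappa}\,Z_a''.\tag{9}$$
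The variables $Z,Z'_a,Z''_a$ are independent standard normals, independent of the signs.

(i) Given $Z$, the limits of the $S^a/\sigma_n$ are i.i.d. from the stated mixture. For bounded continuous $f_a$,
$$E\prod_aE[f_a(S/\sigma_n)\mid\mathbf A]=E\prod_af_a(S^a/\sigma_n).$$
So all joint moments of these conditional expectations converge to those under the mixture. This proves convergence of the random measures. Also $\rho_n\to\kappa q$, which is zero exactly when $s\le1$.

(ii) The correction, multiplied by $\sqrt n$, is the conditional mean given the data of
$$q^{-1}\Big(n^{-1/2}\sum_iU_i^1\Big)\Big(n^{-1}\sum_jU_j^1\hat D_j\Big).$$
The first sum has second moment 1. Replacing $\hat D_j$ by $D_j$ therefore costs $o_P(1)$. Replacing $D_j$ by $\tau U_j$ also costs $o_P(1)$, because $n^{-1}\sum_jU_j^1(D_j-\tau U_j)$ has second moment $O(\Delta^2/n)$, or $O(1/n)$ without interference. Hence
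$$\sqrt n(\tilde\psi_n-\psi_n)=S-q^{-1}E[T^1Q_{01}\mid\mathbf A,\mathbf U]+o_P(1).$$

Form the leading term for two copies $a=1,2$. Approximate each conditional mean by $k^{-1}\sum_{b=3}^{k+2}T^bQ_{ab}$, with $L^2$ error $O(k^{-1/2})$ uniformly in $n$. By (9), this average divided by $q\sigma_n$ converges to $\varsigma_a\sqrt{\kappa q}\,Z$ plus a term of order $k^{-1/2}$ in $L^2$. That cancels the term in $Z$ in the limit of $S^a/\sigma_n$.

Letting $k\to\infty$, the two copies, divided by $\sigma_n$, converge to independent $N(0,1-\kappa q)$ variables. Conditional normality follows as in (6). ∎

# Part III. Proofs of the propositions

*Proof of Proposition 3.* We use the information-percolation comparison of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020), and include its short proof in this setting.

Write $U_i=\varsigma_iU_i'$, where $\mathbf U'$ has the law of $\mathbf U$ and the $\varsigma_i$ are independent fair signs. By Jensen's inequality, the $(i,j)$ term in $\rho_n^2$ is at most a constant times
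$$E\{E[\varsigma_i\varsigma_j\mid\mathbf A,\mathbf U']^2\}.$$
Condition on $\mathbf U'$, and let $\varsigma_e$ be the product of the two signs on the pair $e$. One pair at a time, replace $A_e$ by an observation that reveals $\varsigma_e$ with probability $\pi_e=\lambda^2\tilde p_e/(1-\lambda)^2$ and otherwise reveals nothing.

Given all other observations, let $c$ be the covariance of $\varsigma_i\varsigma_j$ and $\varsigma_e$, and let $\bar p$ be the mean of $A_e$. Observing $A_e$ raises the expected squared conditional mean by at most
$$\frac{p_e^2\lambda^2c^2}{\bar p(1-\bar p)}\le\pi_ec^2.$$
The replacement raises it by at least $\pi_ec^2$, since $\varsigma_e$ has variance at most 1. So no replacement lowers the quantity being bounded.

After all replacements, it equals the probability that revealed pairs connect $i$ to $j$. This is at most $\sum_{l\ge0}(\boldsymbol\pi^l)_{ij}$. Summing over $i,j$ gives at most $n/(1-\|\boldsymbol\pi\|_{op})=O(n)$. Theorem 1 completes the proof. ∎

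*Proof of Proposition 4.* Let $s=\lim d\lambda^2$. Order the pairs, and let $u_e$ be the conditional mean of $U_e=U_iU_j$ given the earlier entries of $\mathbf A$. Then $E(U_e-u_e)^2\ge\alpha^2-E\Gamma_{12}^2$. By the chain rule and (7),
$$n\,\mathrm{Ent}(\alpha)\ge I(\mathbf U;\mathbf A)\ge\{1+o(1)\}\binom n2\frac{p\lambda^2}2\,(\alpha^2-E\Gamma_{12}^2).$$
Hence $\liminf E\Gamma_{12}^2\ge\alpha^2-4\,\mathrm{Ent}(\alpha)/s>0$. By Lemma 4, $\sigma_n$ is bounded, so $\liminf\rho_n>0$. ∎

# Part IV. Glossary of notation

- $U_i$ is the latent trait, and $\tau_i(U_i)$ is its effect on the potential outcome.
- $p_{ij}$ is the baseline tie probability, and $\lambda$ is the strength of homophily per tie.
- $s_n=\lambda^2\|\mathbf p\|_F$ is the total strength of homophily.
- $\rho_n$ is the normalized root mean square of the conditional covariances.
- $\kappa_n$ is the share of $\sigma_n^2$ due to $T$.
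- $R_{ab}$ and $Q_{ab}$ measure the agreement between copies $a$ and $b$.
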